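# A Sparsity Preserving Convexification with Sharp Worst-Case Conditioning for Indefinite Quadratic Programs in Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verschueren, Zanon, Quirynen, and Diehl proved that the Hessian of an equality constrained quadratic program (QP) with optimal control structure can be made positive definite by moving cost between stages if and only if the reduced Hessian is positive definite. We give a sharp quantitative form of this theorem, with no controllability assumption. Let $\kappa>1$ bound the ratio of the Hessian norm to the smallest eigenvalue of the reduced Hessian. An algorithm with cost linear in the horizon length returns a convexified Hessian with condition number at most $(\kappa+\sqrt{\kappa^2-1})(1+4\kappa\chi)$, where $\chi$ measures the effort needed to repair a violation of the dynamics at one stage. In the worst case, no block-diagonal matrix with the same reduced Hessian does better, up to an additive term independent of $\chi$. We also determine the exact worst-case size of the transferred cost and characterize the problem families that admit uniformly bounded transfers. Extensions cover inequality constraints with a known active set, and scenario trees.

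**Key words.** convexification, condition number, Riccati recursion, SQP, optimal control

**AMS subject classifications.** 90C20, 90C55, 49N10

## 1. Introduction

Nonlinear model predictive control requires the repeated solution of optimal control problems (OCPs). Sequential quadratic programming (SQP) reduces each of them to a sequence of QPs with block-diagonal Hessian $H$. Near a regular minimizer, the exact Hessian is positive definite on the null space of the active constraints, but it may be indefinite elsewhere. Several structure-exploiting solvers need every block to be positive definite, and their accuracy depends on the conditioning of these blocks.

Verschueren, Zanon, Quirynen, and Diehl [9] address the first requirement by adding a quadratic function of each state to one stage cost and subtracting it from the next. Their main result [9, Theorem 3.10] says that the reduced Hessian is positive definite if and only if their recursion returns a positive definite Hessian for some parameter $\delta>0$. The proof uses continuity and does not bound the output. Cost transfers are the storage functions of Willems [10], and related existence theorems hold for sparse semidefinite matrices [1, 3].

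The strongest quantitative version known to us is due to Na and Anitescu [5]. They show that every positive $\delta$ below the smallest eigenvalue of the reduced Hessian is admissible. For bounded data and uniformly controllable dynamics, they also obtain bounds that are independent of the horizon. These results underlie the convergence analysis in [6]. In economic predictive control, positive definite stage costs have been computed by semidefinite programming [11]. To our knowledge, the best conditioning that a convexification can guarantee has not been determined.

Our main contribution is to determine it. Theorem 3.4 gives a linear-time convexification with explicit bounds on the transferred cost and on both ends of the spectrum, for arbitrary dynamics. Theorem 4.1 shows that these bounds are optimal in the worst case, including their leading constants. The bounds are uniform in the horizon under the hypotheses of [5], and under strictly weaker ones. A new recursion is necessary for this. In section 3.5, the recursion of [5, 9] has condition number above $(4^N-1)/3$ for every admissible parameter, where $N$ is the horizon, while ours stays below $356$.

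The key step, Theorem 3.2, converts a convexifying quadratic penalty into a cost transfer. The weight of the penalty may be dense, but only its diagonal blocks enter the bound. Several ingredients are borrowed. The weight that we use appears in Fletcher's exact penalty function [2]. Doubling a penalty to obtain two-sided curvature bounds is familiar from Lasry–Lions regularization [4]. For block-diagonal weights, our backward sweep and its pivot test are a form of the dual-regularized Riccati recursion, which Sousa-Pinto and Orban [8] use to solve regularized Newton systems.

Section 2 fixes the notation. Section 3 presents the algorithm and the main theorem, and section 4 proves the lower bounds. Section 5 treats long horizons and fine grids. Section 6 covers inequality constraints and scenario trees, and section 7 concludes.

## 2. Problem formulation

Norms are Euclidean or spectral. For symmetric $X$ we write $X[v]:=v^\top Xv$, and for $X\succ0$ we write $\operatorname{cond}(X):=\lambda_{\max}(X)/\lambda_{\min}(X)$.

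**Definition 2.1** (multistage QP). *With $w=(w_0,\dots,w_N)$ and symmetric $H=\operatorname{diag}(H_0,\dots,H_N)$, consider*

$$\underset{w}{\text{minimize}}\quad \tfrac12H[w]+h^\top w\qquad\text{subject to}\quad Gw+g=0,\tag{1}$$

*where*

$$(Gw)_0=-E_0w_0,\qquad (Gw)_{k+1}=F_kw_k-E_{k+1}w_{k+1},\quad k=0,\dots,N-1.\tag{2}$$

*The QP has* OCP structure *if $w_k=(x_k,u_k)$, $E_k=[I\ \ 0]$, and $F_k=[A_k\ \ B_k]$ for $k<N$, with $w_N=x_N$ and $E_N=I$.*

We assume throughout that $G$ has full row rank. This is the linear independence constraint qualification (LICQ), and it is automatic under OCP structure. The general form (2) also allows implicit dynamics and stagewise or terminal equality constraints. Terms containing $F_N$ or an index $N+1$ are always omitted.

Let the columns of $Z$ be an orthonormal basis of $\ker G$. The *reduced Hessian* is $Z^\top HZ$, and we put $\Pi:=I-ZZ^\top=G^\top(GG^\top)^{-1}G$.

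**Definition 2.2** (convexification and cost transfer). *A* structure-preserving convexification *is a matrix $\widetilde H=\operatorname{diag}(\widetilde H_0,\dots,\widetilde H_N)\succ0$ with $Z^\top\widetilde HZ=Z^\top HZ$. A* cost transfer *is a symmetric matrix $P=\operatorname{diag}(P_0,\dots,P_N)$. It defines $U(P):=\operatorname{diag}(U_0,\dots,U_N)$ by*

$$U_k:=F_k^\top P_{k+1}F_k-E_k^\top P_kE_k.\tag{3}$$

With $E:=\operatorname{diag}(E_0,\dots,E_N)$ and $F:=G+E$, we have

$$U(P)=F^\top PF-E^\top PE=G^\top PG+G^\top PE+E^\top PG.\tag{4}$$

Hence $H+U(P)$ has the same reduced Hessian as $H$, as in [9, Lemma 3.7].

**Definition 2.3** (repair constant). *Let $\Gamma_k$ be the $k$th diagonal block of $(GG^\top)^{-1}$. The* repair constant *is*

$$\chi:=\max_{0\le k\le N}\big\|E_k^\top\Gamma_kE_k+F_k^\top\Gamma_{k+1}F_k\big\|.\tag{5}$$

Let $\iota_ky$ be the constraint vector with $k$th block $y$ and all other blocks zero. The formula for least-norm solutions gives

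$$\Gamma_k[y]=\min\{\|w\|^2:\ Gw=\iota_ky\}.\tag{6}$$

Thus $\Gamma_k$ measures the effort needed to repair a violation at stage $k$, using both earlier and later stages. It is finite for all dynamics and does not depend on $H$.

## 3. Equality constrained problems

We quantify the second order sufficient condition by

$$\mu I\preceq H\preceq LI,\qquad Z^\top HZ\succeq\gamma I,\qquad 0<\gamma\le L.\tag{7}$$

We seek $\widetilde H\succeq\delta I$ for a given $\delta>0$. If $\delta\le\mu$, there is nothing to do, and a level above $\gamma$ cannot be guaranteed. We therefore take

$$\max(\mu,0)<\delta<\gamma,\qquad \tau:=\frac{(L-\delta)(\delta-\mu)}{\gamma-\delta}.\tag{8}$$

The bound $\widetilde H\succeq\delta I$ alone can be obtained by applying [9] to $H-\delta I$. The difficulty is to control $\widetilde H$ from above at the same time.

### 3.1. A sufficient penalty

We start with an estimate of Kantorovich type. It holds for any $G$ of full row rank.

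**Lemma 3.1.** *Under (7) and (8), $H-\delta I+\tau\Pi\succeq0$. Moreover, $H-\delta I+\rho\Pi\succ0$ for every $\rho>\tau$.*

*Proof.* Put $X:=LI-H\succeq0$ and $m:=L-\delta>0$. Then $\|X\|\le L-\mu$ and $\|X^{1/2}Z\|^2\le L-\gamma$. Since

$$(mI+\tau\Pi)^{-1}=\frac1{m+\tau}\Big(I+\frac\tau mZZ^\top\Big),$$

we obtain

$$\big\|X^{1/2}(mI+\tau\Pi)^{-1}X^{1/2}\big\|\le\frac{L-\mu+\tau(L-\gamma)/m}{m+\tau}=1.$$

The equality uses $\tau(L-\gamma)/m=\tau-(\delta-\mu)$. Thus $X\preceq mI+\tau\Pi$, which is the first claim.

Now let $\rho>\tau$ and $(H-\delta I+\rho\Pi)[w]=0$. The first claim forces $\Pi w=0$. Then $0\ge(\gamma-\delta)\|w\|^2$, so $w=0$. ∎

### 3.2. From a dense penalty to a transfer of cost

The matrix $\Pi$ is generally dense, so Lemma 3.1 does not preserve sparsity. We restore sparsity as follows. Let $W\succ0$ have diagonal blocks $W_{kk}$, let $\rho>0$, and put

$$M:=H-\delta I+\rho G^\top WG,\qquad \Phi_k(y,w):=(H-\delta I)[w]+\rho\,W[Gw+\iota_ky].\tag{9}$$

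Let $\mathcal W_k$ be the space of vectors $w$ with $w_0=\dots=w_{k-1}=0$. If $M\succ0$, then $\Phi_k$ is strictly convex in $w$, and

$$P_k[y]:=\min_{w\in\mathcal W_k}\Phi_k(y,w)\tag{10}$$

defines a symmetric matrix $P_k$.

**Theorem 3.2** (localizing a penalty). *If $M\succ0$, the transfer (10) satisfies $H+U(P)\succeq\delta I$ and $P_k\preceq\rho W_{kk}$. If in addition $H-\delta I+\frac\rho2G^\top WG\succeq0$, then $P_k\succeq-\rho W_{kk}$.*

*Proof.* Fix $k$ and a stage vector $v$. Let $w'\in\mathcal W_{k+1}$ attain $P_{k+1}[F_kv]$ in (10), with $w'=0$ if $k=N$. Replace the zero block $w'_k$ by $v$ to obtain $w\in\mathcal W_k$. By (2),

$$Gw+\iota_kE_kv=Gw'+\iota_{k+1}F_kv.$$

The two penalty terms therefore agree, whatever $W$ is. Since $H$ is block-diagonal,

$$P_k[E_kv]\le\Phi_k(E_kv,w)=(H_k-\delta I)[v]+P_{k+1}[F_kv].$$

This says that $H_k+U_k\succeq\delta I$. Choosing $w=0$ in (10) gives $P_k\preceq\rho W_{kk}$. Finally, the inequality $W[a+b]\ge\frac12W[a]-W[b]$ yields

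$$\Phi_k(y,w)\ge\big(H-\delta I+\tfrac\rho2G^\top WG\big)[w]-\rho W_{kk}[y],$$

which proves the last claim. ∎

### 3.3. The convexification algorithm

Algorithm 1 evaluates (10) for $W=(GG^\top)^{-1}$ without forming this matrix. Lines 1–2 compute the block Cholesky factorization of $GG^\top$, so LICQ gives $D_k\succ0$. If all blocks have dimension at most $d$, the cost is $O((N+1)d^3)$.

---

**Algorithm 1.** Two-sweep convexification.

**Input:** $H,G,\delta,\rho$. **Output:** $P$ and $\widetilde H$, or failure.

1. Set $D_0=E_0E_0^\top$.
2. For $k=0,\dots,N-1$, set $K_k=F_kE_k^\top D_k^{-1}$ and $D_{k+1}=E_{k+1}E_{k+1}^\top+F_kF_k^\top-K_kD_kK_k^\top$.
3. For $k=0,\dots,N-1$, set $T_k=F_k-K_kE_k$.
4. For $k=N,\dots,0$:
   - Set $\widehat R_k=H_k-\delta I+\rho E_k^\top D_k^{-1}E_k+T_k^\top P_{k+1}T_k$. Stop with failure unless $\widehat R_k\succ0$.
   - Set $\widehat S_k=T_k^\top P_{k+1}K_k-\rho E_k^\top D_k^{-1}$.
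   - Set $P_k=\rho D_k^{-1}+K_k^\top P_{k+1}K_k-\widehat S_k^\top\widehat R_k^{-1}\widehat S_k$.
5. Return $P$ and $\widetilde H=H+U(P)$.

---

We also use an *unweighted variant*, in which lines 1–2 are replaced by $D_k=I$ and $K_k=0$. It corresponds to $W=I$.

**Lemma 3.3.** *Either variant succeeds if and only if the corresponding matrix $M$ is positive definite. In that case it returns the transfer (10), the pivots satisfy $\widehat R_k\succeq\lambda_{\min}(M)I$, and*

$$\widetilde H_k=\delta I+J_k^\top\widehat R_k^{-1}J_k,\qquad J_k:=H_k-\delta I+T_k^\top P_{k+1}F_k.\tag{11}$$

*Proof.* Let $\mathcal L$ be block lower bidiagonal, with identity diagonal blocks and subdiagonal blocks $-K_k$. Comparing blocks gives $W^{-1}=\mathcal L\operatorname{diag}(D_k)\mathcal L^\top$ in both variants.

For $w\in\mathcal W_k$, define $y_k=y$ and $y_{j+1}=K_jy_j+T_jw_j$. By forward substitution, the $j$th block of $\mathcal L^{-1}(Gw+\iota_ky)$ is zero for $j<k$ and equals $y_j-E_jw_j$ for $j\ge k$. Hence

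$$\Phi_k(y,w)=\sum_{j=k}^N\ell_j(y_j,w_j),\qquad \ell_j(y,v):=(H_j-\delta I)[v]+\rho D_j^{-1}[y-E_jv].$$

Whenever $\widehat R_j\succ0$, completing the square gives

$$\ell_j(y,v)+P_{j+1}[K_jy+T_jv]=P_j[y]+\widehat R_j^{-1}[\widehat R_jv+\widehat S_jy].\tag{12}$$

Suppose that $M\succ0$ and that $\widehat R_j\succ0$ for all $j>k$. Take $y=0$, any $w_k$, and $w_j=-\widehat R_j^{-1}\widehat S_jy_j$ for $j>k$. Summing (12) over $j>k$ gives

$$\widehat R_k[w_k]=\Phi_k(0,w)=M[w]\ge\lambda_{\min}(M)\|w_k\|^2.$$

Backward induction proves success and the bound on the pivots.

Conversely, if the algorithm succeeds, summing (12) over $j\ge k$ gives

$$\Phi_k(y,w)=P_k[y]+\sum_{j=k}^N\widehat R_j^{-1}[\widehat R_jw_j+\widehat S_jy_j].$$

Successive choices of $w_k,\dots,w_N$ make the sum zero, which proves (10). For $k=0$ and $y=0$ the sum equals $M[w]$. It vanishes only if $w_0=0$, hence $y_1=0$, hence $w_1=0$, and so on. Thus $M\succ0$. Finally, (11) is (12) with $y=E_jv$. ∎

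We can now prove the main result.

**Theorem 3.4.** *Consider QP (1) under LICQ. Then $Z^\top HZ\succ0$ if and only if Algorithm 1 succeeds for some $\delta,\rho>0$. More precisely, the following hold.*

(a) *Under (7) and (8), the algorithm succeeds for every $\rho\ge2\tau$, and*

$$-\rho\,\Gamma_k\preceq P_k\preceq\rho\,\Gamma_k\quad(0\le k\le N),\qquad \delta I\preceq\widetilde H\preceq(L+\rho\chi)I.\tag{13}$$

(b) *Let $\|H\|\le L$ and $Z^\top HZ\succeq\gamma I$, where $0<\gamma<L$. Put $\kappa:=L/\gamma$ and $\varphi:=\kappa+\sqrt{\kappa^2-1}$. Then $\delta=L/\varphi$ and $\rho=4\kappa L$ give*

$$\operatorname{cond}(\widetilde H)\le\varphi\,(1+4\kappa\chi).\tag{14}$$

*Proof.* For $W=(GG^\top)^{-1}$ we have $G^\top WG=\Pi$ and $W_{kk}=\Gamma_k$. If $\rho\ge2\tau$, Lemma 3.1 verifies both hypotheses of Theorem 3.2. Together with Lemma 3.3, this gives success, the bounds on $P_k$, and $\widetilde H\succeq\delta I$. By (3) and (5),

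$$\widetilde H_k\preceq LI+\rho\,(F_k^\top\Gamma_{k+1}F_k+E_k^\top\Gamma_kE_k)\preceq(L+\rho\chi)I.$$

This proves (a), and hence one direction of the equivalence. For the other, success implies $M\succ0$ and therefore $Z^\top HZ\succ\delta I$.

For (b), take $\mu=-L$ and note that $L/\varphi<\gamma$. Since $\varphi^2+1=2\kappa\varphi$, we have for all $t$

$$L^2-t^2=2\kappa\varphi\,t(\gamma-t)+(L-\varphi t)^2.\tag{15}$$

At $t=\delta=L/\varphi$ this gives $\tau=2\kappa L$. Now (14) follows from (13). ∎

### 3.4. Recovering the solution of the original QP

Set $\widetilde h:=h+F^\top Pg$. A feasible $w$ satisfies $Fw+g=Ew$, so (4) gives

$$\widetilde Hw+\widetilde h=Hw+h+G^\top PEw.\tag{16}$$

The QP with data $(\widetilde H,\widetilde h)$ therefore has the same primal solution as (1). If its multipliers are $\widetilde\lambda_k$, the original multipliers are $\lambda_k=\widetilde\lambda_k+P_kE_kw_k$. This is the shift identified in [6, Theorem 3].

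### 3.5. An illustrative example

Take $N\ge2$, two states, two controls, and the dynamics

$$x_1=u_0,\qquad x_{k+1}=2x_k\quad(k\ge1).$$

Let every state weight be $Q=\operatorname{diag}(1,2)$. Let the control weights be $R_0=-I$ and $R_k=I$ for $k\ge1$, with no cross terms. Put $m:=(4^N-1)/3\ge5$.

On $\ker G$ we have $\sum_k\|x_k\|^2=m\|u_0\|^2$. Hence $Z^\top HZ\succeq\frac{m-1}{m+1}I\succeq\frac23I$, and we may take $\kappa=3$.

Here the recursion of [9, Algorithm 2], which is also used in [5], reduces to $P_N=Q-\delta I$ and $P_k=Q-\delta I+4P_{k+1}$ for $1\le k<N$. The control block of its output at stage $0$ is $-I+m(Q-\delta I)$, whose eigenvalues differ by $m$. The control block at stage $1$ is $I$. For every $\delta$ that makes the output positive definite, the condition number therefore exceeds $m$.

In contrast, $\Gamma_k\preceq I$ for all $k$. To see this, use $x_0=-y$ in (6) for $k=0$. For $k\ge1$, use $u_0=2^{1-k}y$ and $x_j=2^{j-k}y$ for $1\le j<k$. All other entries are zero. Thus $\chi\le5$, and (14) gives $\operatorname{cond}(\widetilde H)<356$ for every $N$.

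## 4. Sharpness of the bounds

We next show that (13) with $\rho=2\tau$, and (14), have the best possible leading constants. The spectral lower bounds apply to every structure-preserving convexification, whether or not it comes from a cost transfer.

**Theorem 4.1.** *Fix $\mu<\gamma<L$ with $\gamma>0$. For every sufficiently large $\bar\chi$ there is a QP with OCP structure, one state, and two controls, which satisfies (7), $\|F_k\|\le2$, and $\chi\le\bar\chi$, and has the following properties for each fixed $\delta$ as in (8).*

(a) *If $H+U(P)\succeq\delta I$ and $-r\Gamma_k\preceq P_k\preceq r\Gamma_k$ for all $k$, then $r\ge2\tau-O(1/\bar\chi)$.*

(b) *Every structure-preserving convexification with $\widetilde H\succeq\delta I$ has $\lambda_{\max}(\widetilde H)\ge2\tau\bar\chi-O(1)$.*

(c) *If $\mu=-L$, every structure-preserving convexification has $\operatorname{cond}(\widetilde H)\ge4\kappa\varphi\bar\chi-O(1)$.*

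*The implied constants depend only on $\mu,\gamma,L$, and, in (a) and (b), on $\delta$.*

*Proof.* Define $\varepsilon>0$ by $\bar\chi=2+2\varepsilon^{-2}$, and choose $N\ge3$ with $2^{N-2}\ge\varepsilon^{-2}$. Write $u_k=(a_k,b_k)$ and take

$$x_1=\varepsilon^2a_0,\qquad x_2=x_1+\varepsilon a_1,\qquad x_{k+1}=2x_k\quad(k\ge2).$$

Put $\gamma_\varepsilon:=\mu+(\gamma-\mu)/(1-2\varepsilon^2)$. For small $\varepsilon$ we have $\gamma<\gamma_\varepsilon<L$ and $\gamma_\varepsilon=\gamma+O(\varepsilon^2)$. Define

$$H[w]:=L\|w\|^2-(q_1a_1+q_2b_1)^2,\qquad q_1:=\sqrt{\gamma_\varepsilon-\mu},\quad q_2:=\sqrt{L-\gamma_\varepsilon}.$$

*Verification of (7).* Since $q_1^2+q_2^2=L-\mu$, we have $\mu I\preceq H\preceq LI$. For $w\in\ker G$, put $z:=x_2/\varepsilon^2$. Then $|z|\le|x_N|$ and $a_1=\varepsilon(z-a_0)$. The Cauchy–Schwarz inequality gives

$$(q_1a_1+q_2b_1)^2\le(2\varepsilon^2q_1^2+q_2^2)(z^2+a_0^2+b_1^2)\le(L-\gamma)\|w\|^2.$$

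*The repair constant.* In (6) with $y=1$, use the following vectors, with all unlisted entries zero.

- For $k=0$, take $x_0=-1$. Then $\Gamma_0\le1$.
- For $k=1$, take $x_1=-1$ and $a_1=1/\varepsilon$. Then $\Gamma_1\le1+\varepsilon^{-2}$.
- For $k=2$, take $a_1=1/\varepsilon$. Then $\Gamma_2\le\varepsilon^{-2}$.
- For $k\ge3$, take $a_1=2^{2-k}/\varepsilon$ and $x_j=2^{j-k}$ for $2\le j<k$. Then $\Gamma_k\le4^{2-k}\varepsilon^{-2}+\frac13$.

The norms in (5) are at most $\Gamma_0+\varepsilon^4\Gamma_1$ for $k=0$, at most $\Gamma_1+(1+\varepsilon^2)\Gamma_2$ for $k=1$, and at most $\Gamma_k+4\Gamma_{k+1}$ for $k\ge2$. Each of these is at most $\bar\chi$.

*The form of a convexification.* Let $V:=\widetilde H-H$, so that $V[w]=0$ on $\ker G$. Consider the vectors in $\ker G$ whose only nonzero controls are $a_0,a_1,b_1$. Their block $w_1=(x_1,a_1,b_1)$ ranges over $\mathbb R^3$. The block $w_0$ depends linearly on $x_1$ alone, and all later blocks depend linearly on $x_2$ alone. Since $V$ is block-diagonal, there are $\alpha,\beta\in\mathbb R$ with

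$$\widetilde H_1[w_1]=H_1[w_1]+\alpha x_1^2+\beta(x_1+\varepsilon a_1)^2.\tag{17}$$

Suppose that $\widetilde H\succeq tI$ with $\mu<t<\gamma_\varepsilon$. The control block of $H_1-tI$ has determinant $(L-t)(\mu-t)$ and second diagonal entry $\gamma_\varepsilon-t$. At $a_1=1$, the minimum of its quadratic form over $b_1$ is therefore $-\tau_\varepsilon(t)$, where

$$\tau_\varepsilon(t):=\frac{(L-t)(t-\mu)}{\gamma_\varepsilon-t}.$$

Evaluating $\widetilde H_1-tI$ at this control and at $x_1=-\varepsilon/2$ gives $\frac{\varepsilon^2}{4}(L-t+\alpha+\beta)\ge\tau_\varepsilon(t)$. Since $L+\alpha+\beta$ is a diagonal entry of $\widetilde H$,

$$\lambda_{\max}(\widetilde H)\ge L+\alpha+\beta\ge t+2(\bar\chi-2)\,\tau_\varepsilon(t).\tag{18}$$

*Conclusion.* We have $\tau_\varepsilon(\delta)=\tau-O(1/\bar\chi)$, so (18) with $t=\delta$ proves (b). For a cost transfer as in (a),

$$\alpha+\beta=P_2-P_1\le r(\Gamma_1+\Gamma_2)\le r(\bar\chi-1),$$

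and (18) proves (a).

For (c), the last diagonal entry of $\widetilde H_1$ is $\gamma_\varepsilon$ by (17). Thus (18) applies to every $t\in(0,\lambda_{\min}(\widetilde H))$. Define $\kappa_\varepsilon$ and $\varphi_\varepsilon$ using $\gamma_\varepsilon$ in place of $\gamma$. By (15), $\tau_\varepsilon(t)\ge2\kappa_\varepsilon\varphi_\varepsilon t$. Letting $t\uparrow\lambda_{\min}(\widetilde H)$ gives

$$\operatorname{cond}(\widetilde H)\ge4\kappa_\varepsilon\varphi_\varepsilon(\bar\chi-2)=4\kappa\varphi\bar\chi-O(1).\qquad∎$$

In particular, bounded data and a uniformly positive reduced Hessian do not by themselves allow a uniformly conditioned convexification, even with a single state.

## 5. Long horizons and fine grids

In this section all QPs have OCP structure.

### 5.1. Bounds that are uniform in the horizon

If $\|F_k\|\le a$, then $\chi\le(1+a^2)\max_k\|\Gamma_k\|$. For fixed $a$ and $\kappa$, the bound (14) is thus independent of $N$ under either of the following conditions.

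- *Uniform LICQ.* If $GG^\top\succeq\sigma^2I$, then $\Gamma_k\preceq\sigma^{-2}I$.
- *Uniform stabilizability.* Suppose that every state $y$ at every time $k$ starts a trajectory of squared norm at most $c\|y\|^2$ on the remaining horizon. Then (6) gives $\Gamma_k\preceq cI$.

Uniform controllability with bounded data, as assumed in [5], implies the second condition. One steers the state to zero in a bounded number of steps, or uses zero controls if fewer steps remain. It also implies the first condition [7, Lemma 12]. The example of section 3.5 has bounded $\chi$ without being uniformly stabilizable.

If the Hessians are specified together with the dynamics, there is an exact criterion.

**Theorem 5.1.** *For any family of QPs with OCP structure, the following are equivalent.*

(a) *There are $\delta,p>0$ such that every member has a transfer with $\|P\|\le p$ and $H+U(P)\succeq\delta I$.*

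(b) *There are $\epsilon,r>0$ such that every member satisfies $H+rG^\top G\succeq\epsilon I$.*

(c) *There are $\delta,\rho>0$ such that, for every member, the unweighted variant succeeds with $\|P\|\le\rho$ and $\widetilde H\succeq\delta I$.*

*Proof.* Assume (a). By (4) and $\|E\|=1$,

$$U(P)[w]\le p\|Gw\|^2+2p\|Gw\|\|w\|\le\Big(p+\frac{2p^2}\delta\Big)\|Gw\|^2+\frac\delta2\|w\|^2.$$

This gives (b) with $\epsilon=\delta/2$. If (b) holds, Theorem 3.2 and Lemma 3.3 with $W=I$, $\delta=\epsilon/2$, and $\rho=2r$ give (c). Clearly (c) implies (a). ∎

### 5.2. Refinement of the time grid

When a fixed time interval is discretized more finely, $\chi$ can grow like $N$. The output of Algorithm 1 still has bounded condition number, provided that $\kappa$ stays bounded.

**Theorem 5.2.** *Let $\|H\|\le L$, $Z^\top HZ\succeq\gamma I$, and $\kappa=L/\gamma\ge1$. Algorithm 1 with $\delta=\gamma/2$ and $\rho=4\kappa L$ gives*

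$$\operatorname{cond}(\widetilde H)\le1+2\kappa^2(3+8\kappa\nu)^2,\qquad \nu:=\max_{k<N}\|\Gamma_{k+1}^{1/2}T_k\|\,\|\Gamma_{k+1}^{1/2}F_k\|.$$

*If $\|A_k\|\le1+a/N$ and $\|B_k\|\le a/N$ for all $k$, then $\nu$ is bounded in terms of $a$ alone.*

*Proof.* With $\mu=-L$ we have $\rho\ge2\tau$, so (13) holds. Hence $\|J_k\|\le\frac32L+\rho\nu$. Lemma 3.1, applied with $3\gamma/4$ in place of $\delta$, gives $M\succeq\frac\gamma4I$. Thus $\widehat R_k\succeq\frac\gamma4I$, and (11) yields the first claim.

For the second, put $X_k:=D_k-I$. Then $X_0=0$ and

$$X_{k+1}=A_k(I-D_k^{-1})A_k^\top+B_kB_k^\top,\qquad T_k=[\,A_k(I-D_k^{-1})\ \ B_k\,].$$

By induction, $0\preceq I-D_k^{-1}\preceq X_k$. It follows that $\|X_k\|\le a^2e^{2a}/N$ and

$$\|T_k\|\le\big(a+(1+a)a^2e^{2a}\big)/N.$$

Using zero controls in (6) gives $\|\Gamma_{k+1}\|\le Ne^{2a}$. Since $\|F_k\|\le1+2a$, the claim follows. ∎

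## 6. Inequality constraints and scenario trees

### 6.1. Active inequalities

Add to (1) the constraints $Cw+c\le0$, where each row involves a single stage. Let $w^\star$ be a Karush–Kuhn–Tucker (KKT) point, and let $C_{\rm act}$ and $c_{\rm act}$ collect the rows active there. Let $\widetilde G$ be $G$ with $C_{\rm act}$ appended. The next result makes [9, Theorem 4.7] quantitative.

**Theorem 6.1.** *Suppose that the QP has OCP structure, $\|F_k\|\le a$, and $\widetilde G\widetilde G^\top\succeq\sigma^2I$ with $\sigma>0$. Assume (7) and (8) with $\ker\widetilde G$ in place of $\ker G$, and let $\eta>\tau/\sigma^2$. Then the unweighted variant, applied to $H+\eta C_{\rm act}^\top C_{\rm act}$ and $G$ with $\rho=2\eta$, succeeds and gives*

$$\|P\|\le2\eta,\qquad \delta I\preceq\widetilde H\preceq\big(L+\eta\|C_{\rm act}\|^2+2\eta(1+a^2)\big)I.$$

*With $\widetilde h:=h+\eta C_{\rm act}^\top c_{\rm act}+F^\top Pg$, the point $w^\star$ is the unique minimizer of the convexified inequality constrained QP. The inequality multipliers are unchanged.*

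*Proof.* The projector onto the row space of $\widetilde G$ is at most $\sigma^{-2}\widetilde G^\top\widetilde G$. Lemma 3.1 therefore gives

$$H+\eta C_{\rm act}^\top C_{\rm act}-\delta I+\eta G^\top G\succ0.$$

Since $C_{\rm act}^\top C_{\rm act}$ is block-diagonal, Theorem 3.2 and Lemma 3.3 apply with $W=I$. Together with (3), they give the bounds.

The added term $\frac\eta2\|C_{\rm act}w+c_{\rm act}\|^2$ has zero gradient at $w^\star$. By (16), $w^\star$ remains a KKT point after a shift of the equality multipliers only. Strict convexity gives uniqueness. ∎

### 6.2. Scenario trees

Now let the stages form a tree with root $0$. For each child $j$ of a node $k$, let $(Gw)_j=F_{kj}w_k-E_jw_j$, and keep $(Gw)_0=-E_0w_0$. In (3), replace the first term by $\sum_jF_{kj}^\top P_jF_{kj}$, summed over the children of $k$. The matrices $\Gamma_k$ are defined as before.

**Theorem 6.2.** *Assume LICQ, (7), and (8) on a tree with $s$ leaves.*

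(a) *There is a transfer with $H+U(P)\succeq\delta I$ and*

$$-(s+1)\tau\,\Gamma_k\preceq P_k\preceq(s+1)\tau\,\Gamma_k\quad\text{for all }k.$$

*For each $s$, the factor $(s+1)\tau$ is the smallest that is valid for all such QPs.*

(b) *If $GG^\top\succeq\sigma^2I$ with $\sigma>0$, there is a transfer with $H+U(P)\succeq\delta I$ and $\|P\|\le2\tau/\sigma^2$, whatever the number of leaves.*

*Proof.* (a) Let $s_k$ count the leaves of the subtree rooted at $k$, and let $\mathcal W_k$ consist of the vectors supported on that subtree. Define $P_k$ by (10), using $W=(GG^\top)^{-1}$ and the penalty $\rho_k:=(s+1)\tau/s_k$. Since $\rho_k>\tau$, the minimum exists by Lemma 3.1.

Fix a stage vector $v$ at node $k$. For each child $j$, let $w^j$ attain $P_j[F_{kj}v]$, and put $d^j:=Gw^j+\iota_jF_{kj}v$. Let $w$ be $\sum_jw^j$ with its $k$th block replaced by $v$. Then $Gw+\iota_kE_kv=\sum_jd^j$, which is zero at a leaf. At any other node $\sum_j\rho_j^{-1}=\rho_k^{-1}$, so the Cauchy–Schwarz inequality gives

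$$\rho_kW\Big[\sum_jd^j\Big]\le\sum_j\rho_jW[d^j].\tag{19}$$

As in Theorem 3.2, it follows that $H_k+U_k\succeq\delta I$ and $P_k\preceq\rho_k\Gamma_k$. Lemma 3.1 and the inequality

$$\rho_kW[a+b]\ge\tau W[a]-\frac{\rho_k\tau}{\rho_k-\tau}W[b]$$

give $P_k\succeq-\frac{(s+1)\tau}{s+1-s_k}\Gamma_k$. The stated bounds follow because $1\le s_k\le s$.

For sharpness, take a root with variables $w_0=(\xi_0,\dots,\xi_s,b)$ and $s$ children with one variable each. For $j=1,\dots,s$, set

$$E_0w_0=\xi_0-\varepsilon^{-1}\sum_{i\ge1}\xi_i,\qquad F_{0j}w_0=\xi_j/\varepsilon,\qquad E_j=0,$$

and let $H[w]=L\|w\|^2-(\sqrt{\gamma-\mu}\,\xi_0+\sqrt{L-\gamma}\,b)^2$. All $\xi_i$ vanish on $\ker G$, so (7) holds. Also $\Gamma_0=1$ and $\Gamma_j=1+\varepsilon^2$.

Evaluate $H_0+U_0-\delta I\succeq0$ at $\xi_0=s+1$ and $\xi_j=\varepsilon$, and minimize over $b$. If $|P_k|\le r\Gamma_k$ for all $k$, this gives

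$$\tau(s+1)^2-(L-\delta)s\varepsilon^2\le\sum_{j\ge1}P_j-P_0\le r(s+1+s\varepsilon^2).$$

Letting $\varepsilon\to0$ shows that a factor $r$ valid for all these problems is at least $(s+1)\tau$.

(b) Use $W=I$ and $\rho_k=2\tau/\sigma^2$ at every node. The vectors $d^j$ have disjoint supports, so (19) holds with equality. Since $\Pi\preceq\sigma^{-2}G^\top G$, Lemma 3.1 verifies both hypotheses of Theorem 3.2, and the bounds on $P_k$ follow as in its proof. ∎

## 7. Conclusions

We have turned the convexification theorem of [9] into a sharp estimate. Under LICQ and a positive definite reduced Hessian, two sweeps produce a block-diagonal Hessian with the original primal solution and explicit spectral bounds. The worst-case size of the transfer, relative to $\Gamma_k$, is exactly $2\tau$. For fixed $\kappa>1$, the best condition number that can be guaranteed is $4\kappa(\kappa+\sqrt{\kappa^2-1})\chi+O(1)$ as $\chi\to\infty$.

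These optimality statements concern the worst case, and an individual QP may admit a better convexification. Our analysis also assumes exact arithmetic. The effect of rounding errors and the performance within an SQP solver remain to be studied.
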